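# How Likely Is Negative Transfer? Exact Error Exponents for Multi-Task Learning in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

If the bias-variance tradeoff predicts that a source task will help, how likely is it to hurt? Existing theory for hard parameter sharing in $p$-dimensional linear regression locates the threshold between positive and negative transfer, and shows that its prediction is right with probability tending to one. We determine the exponential rate at which it is wrong. For two tasks with Gaussian features, under both covariate shift and model shift, the failure probability is $\exp(-pI+o(p))$. The exponent $I$ has an explicit variational formula and vanishes only at the threshold. The same exponent holds for every sub-Gaussian entry distribution, in a neighborhood of the threshold that does not shrink with $p$, for all but a vanishing fraction of orientations of the parameters. The main tool is a finite-sample formula for the joint density of the bias vector and a dual vector.

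## 1 Introduction

Sharing parameters with a source task lowers the variance of an estimator for a target task, and it adds bias. Negative transfer occurs when the second effect is larger. Both effects depend on the training features. A source task that helps on a typical sample can therefore hurt on the sample at hand.

The paper [1] compares the two effects in high-dimensional regression. Its main theorem (Theorem 3.1, formally Theorem A.5) predicts the sign of transfer from two deterministic quantities. The prediction requires them to differ by a margin that does not shrink with $p$, and it holds with probability $1-o(1)$. Later work has identified exact limits for the bias and the variance in many settings [2–6]. These limits describe typical samples. They do not determine how often the prediction fails.

We use the setting of [1]. Task 1 is the source and task 2 is the target. Task $i$ has $n_i=\rho_ip$ samples with $\rho_i>1$. Its features are $X_i=Z_i\Sigma_i^{1/2}$, where $Z_i$ has i.i.d. entries of mean zero and variance one. Its labels are $Y_i=X_i\beta_i+\varepsilon_i$, with independent centered noise of variance $\sigma^2$. Hard parameter sharing fits a body $B\in\mathbb R^p$ and scalar heads $W_1,W_2$ using the loss

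$$\|X_1BW_1-Y_1\|^2+\|X_2BW_2-Y_2\|^2. \tag{1.1}$$

**Main results.** We replace the probability $1-o(1)$ in [1] by an exact exponential rate, valid for every fixed positive margin (Theorem 3.1, formally Theorem A.6).

- First, for Gaussian features we compute the exponent of the probability of negative transfer, and that of positive transfer. The covariances need not commute.
- Second, we show that the exponent is universal near the threshold. For generic orientations of the parameters, all sub-Gaussian entry distributions give the Gaussian value. For every orientation, the failure probability is exponentially small.
- Finally, we allow the head ratio $W_1/W_2$ to be chosen from the data. The exponent of the least reliable selection rule equals that of the least reliable fixed ratio.

Section 4 gives consequences. For example, at a small model shift $d$ and with Gaussian features, negative transfer has probability $(d/\sigma)^{n_1+n_2-p}e^{O(p)}$.

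The results have three limits. We assume sub-Gaussian entries where [1] assumes finite moments, although Proposition 4.4 shows that exponential bounds require this. For non-Gaussian entries we do not identify the exponent far from the threshold or for exceptional orientations. For one particular data-dependent head ratio, such as the validation minimizer in [1], we obtain only an upper bound on the failure probability.

## 2 Preliminaries

For a head ratio $v=W_1/W_2\neq0$, minimizing (1.1) over $B$ gives the target estimator

$$\hat\beta(v)=(v^2X_1^\top X_1+X_2^\top X_2)^{-1}(vX_1^\top Y_1+X_2^\top Y_2).$$

Let $\hat\beta^{\rm STL}$ be least squares on task 2 alone. As in [1], the test error is $te(\hat\beta)=\mathbb E_\varepsilon\|\Sigma_2^{1/2}(\hat\beta-\beta_2)\|^2$. Put

$$M_1=v\Sigma_2^{-1/2}\Sigma_1^{1/2},\quad M_2=\mathrm{Id},\quad \Lambda_i=M_iM_i^\top,\quad S_i=p^{-1}M_iZ_i^\top Z_iM_i^\top.$$

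Write $\Sigma_2^{1/2}(\beta_1/v-\beta_2)=d\theta$ with $d\ge0$ and $\|\theta\|=1$. The bias-variance decomposition becomes

$$te(\hat\beta(v))-te(\hat\beta^{\rm STL})=d^2\mathcal B-\sigma^2\mathcal V, \tag{2.1}$$

where

$$\mathcal B=\|(S_1+S_2)^{-1}S_1\theta\|^2,\qquad \mathcal V=\tfrac1p\operatorname{Tr}\big[S_2^{-1}-(S_1+S_2)^{-1}\big].$$

**The threshold.** For $m\in(0,\infty)^2$, define

$$\Phi(m)=\sum_{i=1}^2(m_i-\rho_i\log m_i)+\tfrac1p\log\det(m_1\Lambda_1+m_2\Lambda_2).$$

This function has a unique minimizer $m^*$. With $Q=(m_1^*\Lambda_1+m_2^*\Lambda_2)^{-1}$, the minimizer satisfies

$$m_i^*\big(1+\tfrac1p\operatorname{Tr}\Lambda_iQ\big)=\rho_i. \tag{2.2}$$

These are the equations of [1, Lemma A.3], rescaled. They give $\rho_i-1\le m_i^*\le\rho_i$ and $m_1^*+m_2^*=\rho_1+\rho_2-1$. Let $s^*\in\mathbb R^2$ solve $s^*=s^0+As^*$, where

$$s^0=\big((m_2^*)^2\,\theta^\top\Lambda_1Q^2\theta,\ (m_1^*)^2\,\theta^\top\Lambda_1^2Q^2\theta\big),\qquad A_{ij}=\frac{(m_j^*)^2}{\rho_jp}\operatorname{Tr}\Lambda_i\Lambda_jQ^2. \tag{2.3}$$

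Appendix C shows that $m^*$ and $s^*$ are well defined. Set

$$x_*=s_2^*,\qquad \Delta_\beta=d^2x_*,\qquad \Delta_{\rm var}=\sigma^2\Big(\frac1{\rho_2-1}-\frac1p\operatorname{Tr}Q\Big),\qquad x(v)=\frac{\Delta_{\rm var}}{d^2}.$$

Here $\Delta_{\rm var}$ is the variance reduction from [1]. The quantity $\Delta_\beta$ is the exact limiting bias, which [1] approximates.

**Notations.** We write $a\wedge b=\min(a,b)$ and $a_\pm=\max(\pm a,0)$. The relation $a\asymp b$ means $cb\le a\le Cb$ for positive constants $c,C$. *Rotating by $O$*, for an orthogonal matrix $O$, means replacing each $(\Sigma_i,\beta_i)$ by $(O\Sigma_iO^\top,O\beta_i)$.

## 3 A Technical Tool to Quantify the Probability of Negative Transfer

We study the bias vector together with a dual vector:

$$\hat b=(S_1+S_2)^{-1}S_1\theta,\qquad \hat g=S_1(\theta-\hat b)=S_2\hat b.$$

For $(b,g)\in\mathbb R^{2p}$, put $a_1=\theta-b$ and $a_2=b$. Collect the six quadratic functions

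$$s_i=a_i^\top\Lambda_ia_i,\qquad t_i=a_i^\top g,\qquad u_i=g^\top\Lambda_i^{-1}g\qquad(i=1,2)$$

into a vector $q=q(b,g)$. Then $\mathcal B=s_2(\hat b,\hat g)$. For $q\in(0,\infty)^6$, let

$$H(q)=\frac12\sum_{i=1}^2\Big[\rho_i\log\frac{s_i}{\rho_it_i}+\log t_i+\frac{u_i}{t_i}+\rho_i-1\Big]+\frac1{2p}\log\det\Lambda_1-\Phi(m^*).$$

For a Gaussian law $\nu$ on $\mathbb R^{2p}$, write $q(\nu)=\mathbb E_\nu q$. Call $\nu$ *proper* if it is nondegenerate and $t_1(\nu),t_2(\nu)>0$. Call it *admissible* if in addition

$$\|\operatorname{Cov}_\nu(b)\|\le s_2(\nu)/\sqrt p,\qquad \|\operatorname{Cov}_\nu(g)\|\le u_2(\nu)/\sqrt p.$$

Define

$$\mathcal F(\nu)=H(q(\nu))-\frac1{2p}\log\det\big(p\operatorname{Cov}\nu\big),$$

$$I^\pm(x)=\inf\big\{\mathcal F(\nu):\ \nu\text{ admissible},\ \pm(s_2(\nu)-x)\ge0\big\}. \tag{3.1}$$

These exponents are unchanged by rotation. We write $I_v^\pm$ when the head ratio matters.

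**Theorem 3.1 (Informal).** *For Gaussian features and a fixed head ratio $v$:*

- *If $\Delta_{\rm var}>\Delta_\beta$, negative transfer has probability $\exp(-pI^+(x(v))+o(p))$.*
- *If $\Delta_{\rm var}<\Delta_\beta$, positive transfer has probability $\exp(-pI^-(x(v))+o(p))$.*

*Near the threshold, both exponents are of order $(\Delta_{\rm var}-\Delta_\beta)^2/d^4$.*

The proof has three steps. A deviation of $\mathcal V$ is too unlikely to matter, so only the bias needs study. Next, the density of $(\hat b,\hat g)$ is proportional to $e^{-pH(q)}$ up to polynomial factors. Finally, the volume of a level set of $q$ is governed by the entropy of an admissible Gaussian law.

**Extension.** For other entry distributions we replace the rows by Gaussian rows one at a time. Each replacement costs a factor that depends on how localized a few vectors are. We absorb these factors into a slowly growing weight on localization, and then remove the weight in the Gaussian model. This gives the same exponents whenever they are below a constant, for all but a vanishing fraction of rotations. Appendix A contains the formal statement.

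## 4 Theoretical Implications

Assumption A.1 is in force in Propositions 4.1–4.3. All proofs are in Appendix B.

### 4.1 Computing the Exponent

**Covariate shift.** The optimization in (3.1) often involves only six scalars.

**Proposition 4.1.** *There is a constant $c_0>0$ with the following property. Suppose that $I^\pm(x)\le c_0$, or that every eigenvalue of $\Lambda_1$ has multiplicity at least $\sqrt p$. Then "admissible" in (3.1) may be replaced by "proper, with density proportional to $\exp(-p\,\alpha\cdot q(b,g))$ for some $\alpha\in\mathbb R^6$".*

In an eigenbasis of $\Lambda_1$, these laws are products of bivariate Gaussians.

**The isotropic model.** Let $\Sigma_1=\Sigma_2=\mathrm{Id}$, $v=1$ and $\rho=\rho_1+\rho_2$. Then

$$x_*=\frac{\rho_1^2}{\rho^2}+\frac{\rho_1\rho_2}{\rho^2(\rho-1)},\qquad x(1)=\frac{\sigma^2\rho_1}{d^2(\rho_2-1)(\rho-1)}.$$

For $y\in\mathbb R$, $w>0$ and $0<\zeta<1$, put

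$$\begin{aligned}h(y,w,\zeta)={}&\rho_1\log((1-y)^2+w)+\rho_2\log(y^2+w)+(\rho-1)\log((\zeta-y)^2+w)\\&-\rho\log w-(\rho+\rho_1-1)\log(1-\zeta)-(\rho+\rho_2-1)\log\zeta.\end{aligned}$$

**Proposition 4.2.** *In the isotropic model,*

$$2I^\pm(x)=\min\{h:\ \pm(y^2+w-x)\ge0\}-\min h.$$

*If $\|\theta\|_\infty\to0$, then Theorem A.6(ii) holds for $V=\{1\}$ without any rotation.*

### 4.2 Reliability of the Prediction

**Model dissimilarity.** Far from the threshold, the leading term of the exponent does not depend on the covariances.

**Proposition 4.3.** *Uniformly for $x\ge4$ and for $0<x\le1/4$, respectively,*

$$I^+(x)=\frac{\rho_1+\rho_2-1}2\log x+O(1),\qquad I^-(x)=\frac{\rho_1+1}4\log\frac1x+O(1).$$

Take Gaussian features and a fixed ratio $d/\sigma$. A very similar source then hurts with probability $(d/\sigma)^{n_1+n_2-p}e^{O(p)}$. A very dissimilar source helps with probability $(\sigma/d)^{(n_1+p)/2}e^{O(p)}$.

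**Feature tails.** Without sub-Gaussian tails, one large entry rules out an exponential bound.

**Proposition 4.4.** *In the isotropic model, let $\theta=e_1$, and fix $\rho_1,\rho_2>1$ and $x(1)\in(x_*,1)$. Let the entries have the law of a fixed standardized variable $z$ with all moments finite. There is a constant $R$ such that, for large $p$, negative transfer has probability at least $\frac12\mathbb P(|z|\ge R\sqrt p)$. Hence this probability decays exponentially only if $z$ is sub-Gaussian.*

## 5 Related Work

**Risk limits.** The closest works are [1] and Yang et al. [2], who obtain exact limits under covariate shift, under model shift, and in some combined cases. Kovačević et al. [3] obtain almost sure equivalents for weighted ridge estimators under both shifts, using the resolvent estimates of Louart [4]. Song et al. [5] treat interpolators. Wu et al. [6] treat ridge regression on data mixtures, with polynomial failure probabilities. We do not claim the location of the threshold as new. To our knowledge, the exponent and its universality are new.

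**Large deviations.** Bartolucci et al. [7] use replica methods to study large deviations of the minimal training loss in regression. Universality of rate functions is known for the largest eigenvalue of certain sub-Gaussian Wigner matrices [8, 9].

**Techniques.** Computing the density of an estimator by a Kac–Rice formula is a classical idea [10]. Asgari, Montanari and Saeed [11] use Kac–Rice bounds to control deviations in high-dimensional empirical risk minimization. Our volume bound is a simple variant of Eldan's decomposition of a measure into pieces of small covariance [12]. The row comparison builds on Lindeberg's method [13].

## A Supplementary Materials for the Technical Results

**Assumption A.1.** For a constant $\tau\in(0,1/4)$:

- $1+\tau\le\rho_i\le1/\tau$, and the eigenvalues of $\Sigma_i$ lie in $[\tau,1/\tau]$.
- $\sigma>0$ and $\|\beta_i\|\le\sigma p^{1/\tau}$.
- Head ratios satisfy $\tau\le|v|\le1/\tau$.
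- $Z_1$ and $Z_2$ are independent. Each has i.i.d. entries with mean zero, variance one and $\mathbb Ee^{\tau z^2}\le2$.

Constants depend only on $\tau$ and on any fixed parameters named in a statement. All $o(\cdot)$ terms are uniform under this assumption, and $p$ is sufficiently large.

Let $\Omega_i=\{L^{-1}\mathrm{Id}\preceq Z_i^\top Z_i/p\preceq L\,\mathrm{Id}\}$ and $\Omega=\Omega_1\cap\Omega_2$. For an $n\times p$ matrix with such entries, [14] gives

$$\mathbb P\big(s_{\min}\le\epsilon(\sqrt n-\sqrt{p-1})\big)\le(C\epsilon)^{n-p+1}+e^{-cn},\qquad \mathbb P(s_{\max}>y\sqrt n)\le e^{-cy^2n}\quad(y\ge C).$$

Hence there are constants $L,c_1>0$ with

$$\mathbb P(\Omega^c)\le e^{-c_1p}. \tag{A.1}$$

For Gaussian entries, [15, Proposition A.3] gives $\mathbb P\big(s_{\min}\le\epsilon(n-p+1)/(e\sqrt n)\big)\le\epsilon^{n-p+1}$. In that case $c_1$ can be made as large as desired by increasing $L$.

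We need four lemmas. The first says that the variance does not contribute to the exponent.

**Lemma A.2.** *We have $\Delta_{\rm var}\asymp\sigma^2$. For fixed $\eta,K>0$,*

$$\mathbb P\big(\Omega,\ |\sigma^2\mathcal V/\Delta_{\rm var}-1|>\eta\big)\le e^{-Kp}.$$

*Proof.* By (2.2), $\Delta_{\rm var}/\sigma^2=\rho_2/(\rho_2-1)-\rho_2/m_2^*$. Also $m_2^*-(\rho_2-1)=p^{-1}\operatorname{Tr}(m_1^*\Lambda_1Q)\ge c$. This proves the first claim.

Let $S$ be $S_2$ or $S_1+S_2$. Fix $\epsilon>0$ and put $Y=\operatorname{Tr}(S+\epsilon)^{-1}$. Deleting a row $z$ of $Z_i$ that appears in $S$ increases $Y$ by

$$\frac{f^\top G^2f/p}{1+f^\top Gf/p}\in[0,1/\epsilon],$$

where $f=M_iz$ and $G$ is the regularized inverse without that row. Given the other rows, both normalized quadratic forms have variance $O_\epsilon(1/p)$, and so does the ratio.

The row-by-row martingale differences of $Y$ are therefore bounded, with conditional variances $O_\epsilon(1/p)$. It follows that $\mathbb Ee^{y(Y-\mathbb EY)}\le C_{y,\epsilon}$ for every fixed real $y$. Thus $\mathbb P(|Y-\mathbb EY|>\epsilon p)\le e^{-(K+1)p}$.

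On $\Omega$ we have $|Y-\operatorname{Tr}S^{-1}|\le L^2\epsilon p$. By the covariate shift theorem of [2], $p^{-1}\operatorname{Tr}S_2^{-1}-(\rho_2-1)^{-1}$ and $p^{-1}\operatorname{Tr}[(S_1+S_2)^{-1}-Q]$ tend to zero in probability. This identifies $\mathbb EY/p$ to within $(L^2+2)\epsilon$. Taking $\epsilon$ small finishes the proof. ∎

The second lemma describes the exponents.

**Lemma A.3.** *We have $x_*\asymp1$ and $I^\pm(x)\wedge1\asymp(x-x_*)_\pm^2\wedge1$. For fixed $K$, the function $\sqrt{I^\pm(x)\wedge K}$ is Lipschitz in $\log x$.*

The last two lemmas concern the bias. For $x>0$, write $J^\pm(x)=-p^{-1}\log\mathbb P(\pm(\mathcal B-x)\ge0)$.

**Lemma A.4.** *For Gaussian entries and fixed $K$, uniformly in $x$,*

$$J^\pm(x)\wedge K=I^\pm(x)\wedge K+O(p^{-1/4}).$$

**Lemma A.5.** *For general entries, the following hold uniformly in $x$.*

*(a) $J^\pm(x)\ge c\,(I^\pm(x)\wedge1)-o(1)$.*

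*(b) There is a constant $K_0\in(0,c_1/2)$ with the following property. Fix $\eta>0$. For each $x$ and $v$, after rotating by any $O$ outside a set of Haar measure at most $Ce^{-p^{3/4}}$, we have $|J^\pm(x)\wedge K_0-I^\pm(x)\wedge K_0|\le\eta$.*

Lemmas A.3 and A.4 are proved in Appendix C, and Lemma A.5 in Appendix D.

### A.1 Proof for Two Tasks with General Covariances

Let $V$ be a nonempty deterministic set of head ratios. Define

$$\mathcal J^\pm=-\frac1p\log\mathbb P\Big(\pm\big[te(\hat\beta(v))-te(\hat\beta^{\rm STL})\big]\ge0\text{ for some }v\in V\Big),\qquad \mathcal I^\pm=\inf_{v\in V}I_v^\pm(x(v)).$$

The sign $+$ corresponds to negative transfer. Singular designs lie in $\Omega^c$ and may be counted in either event. If $d=0$, transfer is strictly positive on $\Omega$, and we set $I_v^+=\infty$ and $I_v^-=0$.

**Theorem A.6.** *Suppose that Assumption A.1 holds.*

*(i) For Gaussian entries and every fixed $K>0$,*

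$$\mathcal J^\pm\wedge K=\mathcal I^\pm\wedge K+o(1).$$

*(ii) For general entries, the same identity holds with $K=K_0(\tau)>0$, after rotating by any $O$ outside a set of Haar measure at most $e^{-\sqrt p}$.*

*(iii) For general entries and every orientation, $\mathcal J^\pm\ge c\,(\mathcal I^\pm\wedge1)-o(1)$.*

*Moreover, for $d>0$,*

$$I_v^\pm(x(v))\wedge1\asymp\big((\Delta_{\rm var}-\Delta_\beta)_\pm/d^2\big)^2\wedge1.$$

To recover the form of [1], fix any $\delta\in(0,1)$ and let $V$ consist of the ratios with $\Delta_{\rm var}-\Delta_\beta\ge\delta d^2$. For any data-dependent $\hat v$, the probability that $\hat v\in V$ and transfer is negative is at most $e^{-c\delta^2p}$. The opposite sign is analogous.

*Proof.* The last assertion is Lemma A.3. Ratios with $d=0$ are handled by (A.1), so we omit them. We treat the sign $+$; the other sign follows by reversing the inequalities for $\mathcal B$. In (i), choose $L$ so that $c_1>K$. In (ii) and (iii), take $K=K_0$. Fix a small $\eta>0$.

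**Part I: The lower bound.** For any $v\in V$, (2.1) and Lemma A.2 give

$$e^{-p\mathcal J^+}\ge\mathbb P\big(\mathcal B\ge(1+\eta)x(v)\big)-e^{-c_1p}-e^{-(K+1)p}.$$

We use a ratio $v$ that nearly attains $\mathcal I^+$.

**Part II: The upper bound.** On $\Omega$, the function $te(\hat\beta(v))/\sigma^2$ has derivative at most $p^C$ in absolute value. Choose a $p^{-C-1}$-net $V'\subset V$ of polynomial size. Negative transfer at some $v\in V$ forces $d^2\mathcal B\ge\sigma^2(\mathcal V-1/p)$ at a point of $V'$. Therefore

$$e^{-p\mathcal J^+}\le\sum_{v\in V'}\mathbb P\big(\mathcal B\ge(1-2\eta)x(v)\big)+e^{-c_1p}+|V'|e^{-(K+1)p}.$$

**Part III: Conclusion.** By Lemma A.3, the factors $1+\eta$ and $1-2\eta$ change the truncated exponents by $O(\eta)$. Apply Lemma A.4 for (i), Lemma A.5(b) for (ii), and Lemma A.5(a) for (iii). In (ii), the union of the exceptional sets has measure at most $C(|V'|+1)e^{-p^{3/4}}\le e^{-\sqrt p}$. Finally let $\eta\to0$ sufficiently slowly. ∎

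## B Supplementary Materials for the Theoretical Implications

### B.1 Proofs for Section 4.1

*Proof of Proposition 4.1.* Minimize $\mathcal F$ over all proper laws satisfying the constraint on $s_2$. By Lemma C.1(a), on a sublevel set the moments are bounded, while $t_1$, $t_2$ and $\det\operatorname{Cov}\nu$ stay away from zero. So a minimizer $\nu$ exists.

The constraint has nonzero gradient. Hence $\mathcal F-\kappa s_2$ is stationary in the mean and the covariance for some $\kappa\in\mathbb R$. Put $\alpha=\nabla H(q(\nu))-\kappa e_{s_2}$, where $e_{s_2}$ is the coordinate vector of $s_2$. Stationarity says that the quadratic function $p\,\alpha\cdot q$ has Hessian $(\operatorname{Cov}\nu)^{-1}$ and is minimized at the mean of $\nu$. Thus $\nu\propto e^{-p\alpha\cdot q}$. It remains to show that $\nu$ is admissible.

The matrices $\operatorname{Cov}_\nu(b)$ and $\operatorname{Cov}_\nu(g)$ are functions of $\Lambda_1$, with traces at most $s_2(\nu)$ and $u_2(\nu)$. This settles the case of large multiplicities.

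Now suppose that $\mathcal F(\nu)\le c_0$. The global minimizer $\nu^*$ of Lemma C.1 has the same form, with $\alpha^*=\nabla H(q(\nu^*))$. By Lemma C.1(b), $q(\nu)=q(\nu^*)+O(\sqrt{c_0})$. By Lemma C.1(c), $2\kappa s_2(\nu)=\psi'(0)=O(\sqrt{c_0})$. Hence $\alpha=\alpha^*+O(\sqrt{c_0})$, and

$$(p\operatorname{Cov}\nu)^{-1}\succeq(p\operatorname{Cov}\nu^*)^{-1}-C\sqrt{c_0}\,\mathrm{Id}\succeq c\,\mathrm{Id}$$

for small $c_0$. So $\nu$ is admissible. ∎

*Proof of Proposition 4.2.* By Proposition 4.1, it suffices to consider laws with mean $(y\theta,\kappa\theta)$ and covariance

$$\frac1p\begin{pmatrix}w&r\\r&r^2/w+w'\end{pmatrix}\otimes\mathrm{Id},\qquad w,w'>0.$$

All proper laws of this form are admissible, and $t_1+t_2=\kappa$. Write $t_2=\kappa\zeta$, so that $r=\kappa(\zeta-y)$. Then $s_1=(1-y)^2+w$ and $s_2=y^2+w$. Up to an additive constant,

$$2\mathcal F=\sum_i\big[\rho_i\log s_i-(\rho_i-1)\log t_i\big]+\frac{\kappa^2(1+(\zeta-y)^2/w)+w'}{\kappa\zeta(1-\zeta)}-\log(ww').$$

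The minimum over $w'$ and $\kappa$ is at

$$w'=\kappa\zeta(1-\zeta),\qquad \kappa=\frac{(\rho-1)\zeta(1-\zeta)w}{w+(\zeta-y)^2}.$$

Substitution gives $h$ plus a constant, which is fixed by $\min\mathcal F=0$. The statement without rotation is proved at the end of Appendix D. ∎

### B.2 Proofs for Section 4.2

*Proof of Proposition 4.3.* For the upper bounds, evaluate $\mathcal F$ at the admissible product laws

$$N(\theta/2,\tfrac xp\mathrm{Id})\otimes N(\theta,\tfrac1p\mathrm{Id})\quad\text{and}\quad N(\sqrt x\,\theta/2,\tfrac x{2p}\mathrm{Id})\otimes N(\sqrt x\,\theta,\tfrac xp\mathrm{Id}).$$

In the first, $s_i\asymp x$ and $t_i,u_i\asymp1$. In the second, $s_1\asymp1$, $t_1\asymp\sqrt x$ and $s_2,t_2,u_i\asymp x$. These give the stated values.

For the lower bounds, Hadamard's inequality and AM–GM give $p^{-1}\log\det(p\operatorname{Cov}\nu)\le\log(s_2u_2)$. Thus

$$2\mathcal F\ge\rho_1\log s_1+(\rho_2-1)\log s_2-\sum_i(\rho_i-1)\log t_i-\log u_2+\frac{u_2}{t_2}-C.$$

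Also $t_1+t_2=\theta^\top\mathbb E_\nu g\le\sqrt{u_2}$.

If $s_2\ge x\ge4$, then $s_1\ge cx$, and so

$$2\mathcal F\ge(\rho_1+\rho_2-1)\log x-(\rho_1+\rho_2)\log\sqrt{u_2}+\sqrt{u_2}-C.$$

If $s_2\le x\le1/4$, then $s_1\ge c$. Put $\omega=u_2/t_2$. The inequality $t_2^2\le s_2u_2$ gives $t_2\le\omega s_2$ and $u_2\le\omega^2x$. Hence

$$2\mathcal F\ge\tfrac{\rho_1+1}2\log\tfrac1x-(\rho_1+\rho_2)\log\omega+\omega-C.$$

In both cases the terms after the first are bounded below. ∎

*Proof of Proposition 4.4.* Let $z_{11}$ be the first entry of the first row of $Z_1$. Consider the event on which:

- $\Omega_2$ holds;
- the rest of that row has norm at most $2\sqrt p$;
- $\mathcal V$, computed without that row, is $\Delta_{\rm var}/\sigma^2+o(1)$.

This event is independent of $z_{11}$. It has probability $1-o(1)$, by the limits from [2] quoted in Lemma A.2 and because the extreme eigenvalues of $Z_2^\top Z_2/p$ converge to $(\sqrt{\rho_2}\pm1)^2$ [16].

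On this event, restoring the row changes $\mathcal V$ by $O(1/p)$, and $\|\theta-\hat b\|=\|(S_1+S_2)^{-1}S_2\theta\|\le C$. The vector $\hat b$ minimizes $\|Z_1(\theta-b)\|^2+\|Z_2b\|^2$, so $\|Z_1(\theta-\hat b)\|\le\|Z_2\theta\|\le C\sqrt p$. The first row then gives $|z_{11}||1-\hat b_1|\le C\sqrt p$. If $|z_{11}|\ge R\sqrt p$ with $R$ large, then $\mathcal B\ge(1+x(1))/2$, and (2.1) is positive. ∎

## C Proof of Lemma A.3 and Lemma A.4

### C.1 The rate function

**Lemma C.1.** *We have $\mathcal F\ge0$ on proper laws. There is an admissible $\nu^*$ with $\mathcal F(\nu^*)=0$, $s_2(\nu^*)=x_*$ and $\|\operatorname{Cov}\nu^*\|\le C/p$. If $\nu$ is proper and $\mathcal F(\nu)\le K$, then:*

*(a) Every coordinate of $q(\nu)$ is $\asymp1$.*

*(b) $\|q(\nu)-q(\nu^*)\|\le C\sqrt{\mathcal F(\nu)}$.*

*(c) Let $\nu_y$ be the law of $(e^yb,g)$ and $\psi(y)=\mathcal F(\nu_y)$. Then $|\psi'(0)|\le C\sqrt{\psi(0)}$. For $|y|\le c$, the law $\nu_y$ is proper and $\sqrt{\psi(y)}\le\sqrt{\psi(0)}+C|y|$.*

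*Proof.* By AM–GM, $\Phi(m)\ge\sum_i(m_i-(\rho_i-\frac12)\log m_i)-C$. In the variables $\log m_i$, the log-determinant is convex, so the Hessian of $\Phi$ is at least $\operatorname{diag}(m_1,m_2)$. Thus $m^*$ exists and is unique. On $\{\Phi\le\Phi(m^*)+K\}$,

$$m_i\asymp1,\qquad \Phi(m)-\Phi(m^*)\ge c\|m-m^*\|^2. \tag{C.1}$$

**An entropy identity.** For $m,t\in(0,\infty)^2$, let $\gamma_{m,t}$ be the law of $(b,g)$ under which the vectors

$$\xi_i=g-m_i\Lambda_ia_i\sim N(0,t_i\Lambda_i/p),\qquad i=1,2,$$

are independent. The map $(b,g)\mapsto(\xi_1,\xi_2)$ has Jacobian $\det(m_1\Lambda_1+m_2\Lambda_2)$ in absolute value.

Given a proper $\nu$, let $s_i,t_i,u_i$ denote the coordinates of $q(\nu)$, and take $m_i=\sqrt{\rho_it_i/s_i}$. Then $\mathbb E_\nu\xi_i^\top\Lambda_i^{-1}\xi_i/t_i=u_i/t_i-2m_i+\rho_i$. The differential entropy of $\nu$ is

$$\operatorname{Ent}\nu=p\log(2\pi e/p)+\tfrac12\log\det(p\operatorname{Cov}\nu). \tag{C.2}$$

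Substituting into $\mathrm{KL}(\nu\|\gamma_{m,t})=-\operatorname{Ent}\nu-\mathbb E_\nu\log\gamma_{m,t}$ gives

$$\mathcal F(\nu)=\Phi(m)-\Phi(m^*)+\tfrac1p\mathrm{KL}(\nu\|\gamma_{m,t})\ge0. \tag{C.3}$$

**The zero.** By (2.2),

$$\sum_im_i^*A_{ij}=m_j^*(1-m_j^*/\rho_j)\le m_j^*/\rho_j.$$

So $A$ is a contraction in a weighted $\ell^1$ norm. Hence $s^*$ is well defined and positive, and $\|(\mathrm{Id}-A)^{-1}\|\le C$.

Under $\gamma_{m^*,t}$ we have $b=Q(m_1^*\Lambda_1\theta+\xi_1-\xi_2)$. If $t_j=(m_j^*)^2s_j/\rho_j$ for some $s\in(0,\infty)^2$, this gives

$$s(\gamma_{m^*,t})=s^0+As. \tag{C.4}$$

Take $t_j^*=(m_j^*)^2s_j^*/\rho_j$ and $\nu^*=\gamma_{m^*,t^*}$. Then $s(\nu^*)=s^*$, and by (2.2),

$$t_i(\nu^*)=m_i^*s_i^*-t_i^*\,p^{-1}\operatorname{Tr}\Lambda_iQ=t_i^*.$$

So (C.3) gives $\mathcal F(\nu^*)=0$. Its covariance is $O(1/p)$, so it is admissible once (a) is known.

**Part (a).** By (C.1) and (C.3), $m_i\asymp1$, so $t_i\asymp s_i$. Talagrand's inequality [17] states that $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ for a standard Gaussian $\gamma$. Apply it to the coordinates $\sqrt{p/t_i}\,\Lambda_i^{-1/2}\xi_i$. It gives $\mathbb E_\nu\xi_i^\top\Lambda_i^{-1}\xi_i\le Ct_i$, and hence $u_i\le Ct_i$. Therefore, for both $i$,

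$$t_1+t_2=\theta^\top\mathbb E_\nu g\le C\sqrt{u_i}\le C\sqrt{t_i}.$$

Since $a_1+a_2=\theta$, we also have $t_1+t_2\asymp s_1+s_2\ge c$. These inequalities prove (a).

**Part (b).** Put $\epsilon=\sqrt{\mathcal F(\nu)}$. By (a), the pair $(b,g)$ is a $C/\sqrt p$-Lipschitz function of the standardized coordinates. Talagrand's inequality then gives $W_2(\nu,\gamma_{m,t})\le C\epsilon$, so $q(\nu)=q(\gamma_{m,t})+O(\epsilon)$.

By (C.1), $m=m^*+O(\epsilon)$. The vector $q(\gamma_{m,t})$ is Lipschitz in $(m,t)$ on the range in question, so (C.4) yields $s=s^0+As+O(\epsilon)$. Hence $s=s^*+O(\epsilon)$ and $t=t^*+O(\epsilon)$, which proves (b).

**Part (c).** By (a), for $|y|\le c$ the curve $q(\nu_y)$ stays in a fixed compact subset of $(0,\infty)^6$ and has bounded first and second derivatives. The entropy is linear in $y$. Thus

$$0\le\psi(y)\le\psi(0)+y\psi'(0)+Cy^2.$$

Taking $y=\pm c\sqrt{\psi(0)/K}$, or $y\to0$ if $\psi(0)=0$, bounds $\psi'(0)$. The second bound follows. ∎

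*Proof of Lemma A.3.* The map $\nu\mapsto\nu_y$ preserves admissibility and multiplies $s_2$ by $e^{2y}$. So Lemma C.1(c) gives the Lipschitz bound. Part (a) gives $x_*\asymp1$, and part (b) gives the quadratic lower bound. The law $\nu^*$ shows that $I^\pm(x)=0$ when $\pm(x-x_*)\le0$. Together with the Lipschitz bound, this gives the quadratic upper bound. ∎

### C.2 The joint density

In the rest of Appendix C the entries are Gaussian. Put $\Xi_i=\Lambda_i-\Lambda_ia_ia_i^\top\Lambda_i/s_i$. Let $pS_1'$ and $pS_2'$ be independent Wishart matrices with $n_i-1$ degrees of freedom and covariances $\Xi_i$.

**Lemma C.2.** *The pair $(\hat b,\hat g)$ lies in $\{t_1,t_2>0\}$ almost surely. There it has density*

$$\mathsf p(b,g)=D(b,g)\prod_{i=1}^2\frac{(p/2)^{n_i/2}(p/2\pi)^{(p-1)/2}}{\Gamma(n_i/2)\sqrt{\det\Lambda_i}}\;s_i^{-\frac{n_i-1}2}\,t_i^{\frac{n_i-p-1}2}\,e^{-\frac{pu_i}{2t_i}},$$

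*where $D(b,g)=\mathbb E\det\big((t_1^{-1}+t_2^{-1})gg^\top+S_1'+S_2'\big)$.*

*Proof.* Both $S_i$ are positive definite almost surely. Since $a_1+a_2\ne0$ and $S_1a_1=S_2a_2$ at $(\hat b,\hat g)$, both $a_i$ are nonzero there, and $t_i=a_i^\top S_ia_i>0$.

Fix $a_i\ne0$. We first find the law of $g=S_ia_i$. Write $X=Z_iM_i^\top$ and $r=Xa_i$. Then $X=r(\Lambda_ia_i/s_i)^\top+X'$, where $X'$ is independent of $r$ and has i.i.d. rows $N(0,\Xi_i)$. Splitting $\mathbb R^{n_i}$ into $\mathbb Rr$ and $r^\perp$ shows that

$$\frac{pt_i}{s_i}\sim\chi^2_{n_i},\qquad g\mid t_i\sim N\Big(\frac{t_i}{s_i}\Lambda_ia_i,\frac{t_i}p\Xi_i\Big),\qquad S_i=\frac{gg^\top}{t_i}+S_i',$$

with $S_i'$ independent of $g$. When $\Lambda_i=\mathrm{Id}$, the component of $g$ along $a_i$ is $t_i/\sqrt{s_i}$. The orthogonal component has squared norm $u_i-t_i^2/s_i$. Multiplying the chi-square and Gaussian densities gives the $i$-th factor of the product. A linear change of variables handles general $\Lambda_i$.

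Now let $\varphi$ be continuous with compact support in $\{t_1,t_2>0\}$, and let $\chi_\eta$ be a compactly supported approximate identity. The affine map $b\mapsto S_2a_2-S_1a_1$ has Jacobian $\det(S_1+S_2)$ and vanishes at $\hat b$. Hence

$$\int\varphi(b,S_2b)\,\chi_\eta(S_2a_2-S_1a_1)\det(S_1+S_2)\,db$$

is bounded by $\|\varphi\|_\infty$ and converges to $\varphi(\hat b,\hat g)$ as $\eta\to0$. Take expectations and condition on $(S_1a_1,S_2a_2)$. Their joint density and the conditional expected determinant are continuous near the support in question. The expectation therefore converges to $\int\varphi\,\mathsf p$. ∎

**Lemma C.3.** *Fix $L'>1$. Uniformly for $q(b,g)\in[1/L',L']^6$,*

$$\mathsf p(b,g)=(p/2\pi e)^p\exp\big(-pH(q)+O(\log p)\big).$$

*Proof.* By Stirling's formula and Lemma C.2, it suffices to prove

$$\log D=p\Phi(m^*)+p\sum_i(\rho_i\log\rho_i-\rho_i)+O(\log p). \tag{C.5}$$

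Let $S'=S_1'+S_2'$. The rank-one determinant formula gives

$$D=\mathbb E\det S'+(t_1^{-1}+t_2^{-1})\|g\|^2\,\mathbb E\det(S'|_{g^\perp}), \tag{C.6}$$

where the bar denotes compression to a subspace.

Work on either $\mathbb R^p$ or $g^\perp$, and call its dimension $k$. On this space write $\det(y_1\Xi_1+y_2\Xi_2)=\sum_je_jy_1^jy_2^{k-j}$. A square matrix with $j$ rows of covariance $\Xi_1$ and $k-j$ rows of covariance $\Xi_2$, all independent, has expected squared determinant $j!(k-j)!\,e_j$. This follows by expanding the determinants over permutations. By Cauchy–Binet,

$$\mathbb E\det(pS')=\sum_j\frac{(n_1-1)!}{(n_1-1-j)!}\,\frac{(n_2-1)!}{(n_2-1-k+j)!}\,e_j.$$

Equivalently,

$$\mathbb E\det S'=\det(m_1^*\Xi_1+m_2^*\Xi_2)\prod_i\frac{(n_i-1)!\,e^{pm_i^*}}{(pm_i^*)^{n_i-1}}\cdot\mathbb P\big(N_1=n_1-1-T,\ N_2=n_2-1-k+T\big). \tag{C.7}$$

Here $N_1,N_2,T$ are independent, $N_i$ is Poisson with mean $pm_i^*$, and $\mathbb P(T=j)\propto e_j(m_1^*)^j(m_2^*)^{k-j}$. If the determinant on the right vanishes, both sides are zero. Otherwise, simultaneous diagonalization shows that $T$ is a sum of $k$ independent Bernoulli variables, with

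$$\mathbb ET=\operatorname{Tr}\big[m_1^*\Xi_1(m_1^*\Xi_1+m_2^*\Xi_2)^{-1}\big].$$

On $\mathbb R^p$ we have $\Xi_i\preceq\Lambda_i$. So the first term of (C.6) satisfies the upper bound in (C.5).

For $z\perp g$,

$$z^\top\Xi_iz=\min_y(z-ya_i)^\top\Lambda_i(z-ya_i)\ge c\,\frac{t_i^2}{\|a_i\|^2\|g\|^2}\|z\|^2\ge c'\|z\|^2.$$

Extend $\Xi_i|_{g^\perp}$ by the identity on $\mathbb Rg$. The extension has eigenvalues $\asymp1$ and differs from $\Lambda_i$ by a matrix of bounded rank. Hence, on $g^\perp$,

$$\log\det(m_1^*\Xi_1+m_2^*\Xi_2)=-\log\det Q+O(1),\qquad \mathbb ET=n_1-pm_1^*+O(1).$$

With probability at least $3/4$ we have $|T-\mathbb ET|\le\sqrt p$. Both required Poisson values are then within $\sqrt p+O(1)$ of their means, so each has probability at least $c/\sqrt p$. The probability in (C.7) thus lies in $[c/p,1]$. Stirling's formula gives (C.5). ∎

### C.3 Proof of Lemma A.4

**Upper bound on the probability.** Choose $L$ so that $c_1>K$. On $\Omega$, the relations $\hat g=S_ia_i$ give $\|a_1\|\asymp\|a_2\|\asymp\|\hat g\|\asymp1$. Hence $q(\hat b,\hat g)\in[1/L',L']^6$ for a constant $L'$.

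Divide this box into $O(p^6)$ cubes of side at most $1/p$. Fix a cube. Let $E\subset\mathbb R^{2p}$ be the set on which $q$ lies in the cube and $\pm(s_2-x)\ge0$. The set $E$ has bounded diameter, and we may assume that it has positive volume.

Put $N=L'\sqrt p$. Choose $y_0$ to maximize $\int_Ee^{-N\|y-y_0\|^2/2}\,dy$, and let $\mu$ be the probability law on $E$ proportional to the integrand. The gradient and Hessian in $y_0$ of the logarithm of the integral are

$$N(\mathbb E_\mu y-y_0)=0,\qquad N^2\operatorname{Cov}\mu-N\,\mathrm{Id}\preceq0.$$

Thus $\|\operatorname{Cov}\mu\|\le1/N$, and $y_0$ lies in the convex hull of $E$. The density of $\mu$ is therefore at most $e^{CN}/\operatorname{Vol}E$.

Let $\nu$ be the Gaussian law with the mean and covariance of $\mu$. It is admissible, $q(\nu)$ lies in the cube, and $\pm(s_2(\nu)-x)\ge0$. Gaussian laws maximize entropy for a given covariance, so

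$$\log\operatorname{Vol}E\le\operatorname{Ent}\mu+CN\le\operatorname{Ent}\nu+CN.$$

By Lemma C.3 and (C.2), $\mathbb P((\hat b,\hat g)\in E)\le\exp(-p\mathcal F(\nu)+O(\sqrt p))$. Summing over the cubes and adding $\mathbb P(\Omega^c)$ proves the upper bound.

**Lower bound on the probability.** Suppose that $I^\pm(x)\le K$. Take a feasible $\nu$ with $\mathcal F(\nu)\le I^\pm(x)+1/p$. Replace it by $\nu_y$ with $y=\pm C''p^{-1/4}$, where $C''$ is a large constant. By Lemma C.1(c), this increases $\mathcal F$ by $O(p^{-1/4})$.

Under $\nu$, the mean and the trace of the covariance are bounded, and $\|\operatorname{Cov}\nu\|\le Cp^{-1/2}$. So each coordinate of $q$ has variance $O(p^{-1/2})$. The log-density of $\nu$ has variance $p$. By Chebyshev's inequality, the set $E$ on which

$$\|q-q(\nu)\|\le C'p^{-1/4},\qquad \log\nu(b,g)\le-\operatorname{Ent}\nu+C'\sqrt p$$

has $\nu(E)\ge1/2$, with $C'$ independent of $C''$. Hence $\log\operatorname{Vol}E\ge\operatorname{Ent}\nu-O(\sqrt p)$. For large $C''$ we have $\pm(s_2-x)\ge0$ throughout $E$. Lemma C.3 now gives

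$$\mathbb P(\pm(\mathcal B-x)\ge0)\ge\exp\big(-pI^\pm(x)-O(p^{3/4})\big).\qquad∎$$

## D Proof of Lemma A.5

Let $G=(S_1+S_2)^{-1}$ and $\ell=G\hat b$, and evaluate $a_1,a_2$ at $\hat b$. Let $\mathbf y\in\mathbb R^{4p}$ be the concatenation of the four vectors $M_i^\top a_i$ and $M_i^\top\ell$, for $i=1,2$. We measure their localization by

$$\mathcal L=\|\mathbf y\|_3^3.$$

Note that $a_1=GS_2\theta$ and $a_2=GS_1\theta$. So either one of the events $\Omega_1,\Omega_2$ implies

$$\|G\|+\|\hat b\|+\|\mathbf y\|+\mathcal L\le C, \tag{D.1}$$

whatever the other matrix is. We write $\mathbb E^{\rm G}$ for expectation with Gaussian entries, and choose $L,c_1$ so that (A.1) holds for both entry distributions.

### D.1 Comparison at the exponential scale

**Lemma D.1.** *There are constants $\lambda_0,C_0>0$ such that, uniformly over $\lambda\le\lambda_0$ and $\lambda$-Lipschitz functions $\phi$,*

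$$e^{-o(p)}\,\mathbb E^{\rm G}\big[1_\Omega e^{p\phi(\mathcal B)-C_0\lambda^2p\mathcal L}\big]\le\mathbb E\big[1_\Omega e^{p\phi(\mathcal B)}\big]\le e^{o(p)}\,\mathbb E^{\rm G}\big[1_\Omega e^{p\phi(\mathcal B)+C_0\lambda^2p\mathcal L}\big].$$

*Proof.* Smoothing $\phi$ at scale $p^{-1/2}$ changes $p\phi$ by $O(\sqrt p)$. So we may assume that $|\phi''|\le C\sqrt p$, and also that $\phi(0)=0$. For $|\epsilon|\le\lambda$, put $\mathcal H_\epsilon=\phi(\mathcal B)+\epsilon\mathcal L$.

**Step 1: Adding one row.** Fix all rows except one row $z$ of $Z_i$, and suppose that $\Omega_{3-i}$ holds. In Steps 1 and 2, quantities are computed without $z$, and $\Delta$ denotes their change when $z$ is added. The bound (D.1) holds both before and after. Put

$$f=M_iz,\quad r=(-1)^{i-1}f^\top a_i,\quad r'=f^\top\ell,\quad w=\frac1{1+f^\top Gf/p},\quad k=\frac{w\,f^\top G^2f}p.$$

Both $w$ and $k$ are bounded. The Sherman–Morrison formula gives

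$$p\Delta\hat b=wr\,Gf,\qquad p\Delta\ell=w\big(rG^2f-(r'+kr)Gf\big),\qquad p\Delta\mathcal B=2wrr'+wkr^2. \tag{D.2}$$

Since $w^2\|Gf\|^2/p=wk$, we have $p\|\Delta\mathbf y\|^2\le C(r^2+r'^2)$. Each coordinate of $p\Delta\mathbf y$ is a combination, with bounded coefficients, of products of two linear forms in $z$ of bounded norm. Its moments are therefore bounded.

Let $\nabla_b$ and $\nabla_\ell$ be the gradients of $\mathcal L$ in $\hat b$ and $\ell$. Their norms are at most $C\|\mathbf y\|_4^2\le C\mathcal L^{2/3}$. Taylor's formula gives

$$p\Delta\mathcal L=p\nabla_b^\top\Delta\hat b+p\nabla_\ell^\top\Delta\ell+\mathcal R,\qquad |\mathcal R|\le Cp\sum_j\big(|\mathbf y_j||\Delta\mathbf y_j|^2+|\Delta\mathbf y_j|^3\big).$$

Thus $|\mathcal R|\le C(r^2+r'^2)$. Since $\|\mathbf y\|_1\le C\sqrt p$, we also have $\mathbb E_z|\mathcal R|\le Cp^{-1/2}$.

Let $U$ be the $p\times5$ matrix $M_i^\top(a_i,\ \ell,\ G\nabla_b,\ G\nabla_\ell,\ G^2\nabla_\ell)$. It does not depend on $z$ and has bounded norm. Its rows $U_j$ satisfy

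$$\sum_j\|U_j\|^3\le C(\mathcal L+\mathcal L^2)\le C\mathcal L. \tag{D.3}$$

By (D.2), the expression $\phi'(\mathcal B)\,p\Delta\mathcal B+\epsilon(p\Delta\mathcal L-\mathcal R)$ is a quadratic form in $U^\top z$. Its coefficients are $O(\lambda)$ and depend on $z$ only through $w$ and $k$.

The variables $f^\top Gf/p$ and $f^\top G^2f/p$ have variance $O(1/p)$. Replace them by their means in $w$ and $k$. This produces a quadratic form $\mathsf q$ on $\mathbb R^5$, with coefficients $O(\lambda)$, that is the same for both laws of $z$. Under either law,

$$|p\Delta\mathcal H_\epsilon|\le C\lambda\|U^\top z\|^2,\qquad \mathbb E_z\big|p\Delta\mathcal H_\epsilon-\mathsf q(U^\top z)\big|\le Cp^{-1/2}.$$

The vector $U^\top z$ is sub-Gaussian with a bounded constant. For small $\lambda_0$, the exponentials of both quantities have bounded second moments. Therefore, uniformly,

$$\mathbb E_ze^{p\Delta\mathcal H_\epsilon}=\mathbb E_ze^{\mathsf q(U^\top z)}+o(1). \tag{D.4}$$

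The same $\mathsf q$ works if $\epsilon$ is changed by $O(1/p)$.

**Step 2: Replacing the row.** The third derivatives of $e^{\mathsf q(\xi)}$ are bounded by $C\lambda^2(1+\|\xi\|^3)e^{C\lambda\|\xi\|^2}$. Replace the coordinates of $z$ by Gaussians one at a time, expanding to second order in each coordinate. The first two moments agree. By sub-Gaussianity, the expected remainder at coordinate $j$ is at most $C\lambda^2\|U_j\|^3$.

By (D.3), the value of $\mathbb E_ze^{\mathsf q(U^\top z)}$ thus changes by at most $C\lambda^2\mathcal L$. It is bounded below by Jensen's inequality. With (D.4), this gives, for $\epsilon'=\epsilon+O(1/p)$,

$$\big|\log\mathbb E_ze^{p\Delta\mathcal H_\epsilon}-\log\mathbb E_z^{\rm G}e^{p\Delta\mathcal H_{\epsilon'}}\big|\le C_1\lambda^2\mathcal L+o(1).$$

The term $C_1\lambda^2\mathcal L$ is exactly the change in $p\mathcal H_\epsilon$ caused by raising $\epsilon$ by $\epsilon_0=C_1\lambda^2/p$. Hence, with the row now included in $\mathcal H$,

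$$e^{-o(1)}\,\mathbb E_z^{\rm G}e^{p\mathcal H_{\epsilon-\epsilon_0}}\le\mathbb E_ze^{p\mathcal H_\epsilon}\le e^{o(1)}\,\mathbb E_z^{\rm G}e^{p\mathcal H_{\epsilon+\epsilon_0}}. \tag{D.5}$$

**Step 3: Replacing all rows.** On $\Omega_1\cup\Omega_2$ we have $|\mathcal H_\epsilon|\le C\lambda$. Suppose that each $Z_i$ has either its original law or the Gaussian law. Switching among the indicators of $\Omega$, $\Omega_1$ and $\Omega_2$ changes the expectation of $e^{p\mathcal H_\epsilon}$ by at most $Ce^{(C\lambda-c_1)p}$. The expectation is at least $\frac12e^{-C\lambda p}$. For small $\lambda_0$, a switch therefore costs a factor $1+o(1)$.

Start at $\epsilon=0$. Under the indicator of $\Omega_2$, apply (D.5) to each row of $Z_1$. Then switch to the indicator of $\Omega_1$ and apply it to each row of $Z_2$. Throughout, $|\epsilon|\le(n_1+n_2)\epsilon_0\le C_0\lambda^2\le\lambda$, where $C_0=2C_1/\tau$. The accumulated error is $e^{o(p)}$. ∎

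### D.2 Every orientation

On $\Omega$ the variable $\mathcal B$ is bounded. By Lemmas A.3 and A.4, the Gaussian probability of $\Omega\cap\{|\mathcal B-x_*|\ge y\}$ is at most $e^{-cpy^2+o(p)}$. Integrate this bound, and apply Lemma D.1 with $\phi(y)=\pm\lambda(y-x_*)$ and $\mathcal L\le C$. This gives

$$\mathbb E\big[1_\Omega e^{\pm\lambda p(\mathcal B-x_*)}\big]\le e^{C\lambda^2p+o(p)}.$$

Use Markov's inequality with $\lambda=c\,((x-x_*)_\pm\wedge1)$ for a small constant $c$, and add $\mathbb P(\Omega^c)$. By Lemma A.3, this proves Lemma A.5(a).

### D.3 Generic orientations

**Removing the weight.** Let $\omega$ be uniform on the unit sphere of a subspace of $\mathbb R^p$ of dimension at least $p-1$. At most $\sqrt p$ of its coordinates exceed $p^{-1/4}$ in absolute value. So

$$\|\omega\|_3^3\le p^{-1/4}+\max_{|T|\le\sqrt p}\|\omega_T\|^2,$$

where $T$ ranges over sets of coordinates. Write a standard Gaussian vector on the subspace as its norm times $\omega$. Jensen's inequality in the norm gives $\mathbb Ee^{p\|\omega_T\|^2/8}\le2^{|T|/2}$. Summing over $T$ gives

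$$\mathbb Ee^{p\|\omega\|_3^3/8}\le e^{Cp^{3/4}}. \tag{D.6}$$

Fix a $\lambda$-Lipschitz $\phi$. Let $\widetilde{\mathbb E}$ be the Gaussian expectation weighted by $1_\Omega e^{p\phi(\mathcal B)}$ and normalized. With Gaussian entries, rotating by $O$ has the following effect in law: it multiplies the four vectors in $\mathbf y$ by $O$, and it leaves $\mathcal B$ and $\Omega$ unchanged.

These vectors have bounded norm on $\Omega$. Fix a constant $\lambda\le\lambda_0$ that is small enough. For Haar-distributed $O$, Hölder's inequality and (D.6) give

$$\mathbb E_O\widetilde{\mathbb E}e^{C_0\lambda^2p\mathcal L}\le e^{Cp^{3/4}}.$$

By Markov's inequality, the inner expectation is $e^{o(p)}$ outside a set of rotations of measure $e^{-p^{3/4}}$. By Jensen's inequality, $\widetilde{\mathbb E}e^{-C_0\lambda^2p\mathcal L}$ is at least its reciprocal. For the remaining rotations, Lemma D.1 yields

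$$\log\mathbb E\big[1_\Omega e^{p\phi(\mathcal B)}\big]=\log\mathbb E^{\rm G}\big[1_\Omega e^{p\phi(\mathcal B)}\big]+o(p). \tag{D.7}$$

**From exponential moments to tails.** We treat the sign $+$. The other sign is the same, with $(\mathcal B-x)_+$ in place of $(x-\mathcal B)_+$. Both $J^+$ and $I^+$ are monotone, and $I^+$ is continuous. So it suffices to consider $x\ge x_*$ with $I^+(x)\le K_0$.

Suppose more generally that $I^+(x)\le2K_0$. For $x_*\le y\le x$, Lemma A.3 gives $I^+(x)-I^+(y)\le C\sqrt{K_0}\,(x-y)$. Choose $K_0<c_1/2$ with $C\sqrt{K_0}\le\lambda/2$. Since $I^+$ vanishes below $x_*$,

$$I^+(y)+\tfrac\lambda2(x-y)\ge I^+(x)\qquad(0<y\le x). \tag{D.8}$$

For $\lambda'\in\{\lambda/2,\lambda\}$, we claim that

$$\mathbb E\big[1_\Omega e^{-\lambda'p(x-\mathcal B)_+}\big]=e^{-pI^+(x)+o(p)}. \tag{D.9}$$

For Gaussian entries, the lower bound follows by restricting to $\{\mathcal B\ge x\}$ and using Lemma A.4 and (A.1). The upper bound follows by integrating the tail bound of Lemma A.4 and using (D.8). Then (D.7) transfers the claim to general entries.

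Equation (D.9) and (A.1) give $\mathbb P(\mathcal B\ge x)\le e^{-pI^+(x)+o(p)}$.

For the reverse inequality, fix a small $\eta>0$. By (D.9) with $\lambda'=\lambda/2$, the event $\{\mathcal B<x-\eta\}$ contributes at most $e^{-\lambda\eta p/2-pI^+(x)+o(p)}$ to the expectation with $\lambda'=\lambda$. This is negligible, so

$$\mathbb P(\mathcal B\ge x-\eta)\ge e^{-pI^+(x)-o(p)}.$$

Apply this at $x+\eta$, where $I^+(x+\eta)\le I^+(x)+C\eta\le2K_0$. We have used (D.7) for a bounded number of functions $\phi$, so Lemma A.5(b) follows. ∎

**The isotropic case.** It remains to prove the last claim of Proposition 4.2. When $M_1=M_2=\mathrm{Id}$, the law behind $\widetilde{\mathbb E}$ is invariant under rotations that fix $\theta$. Each of the four vectors in $\mathbf y$ is therefore a bounded multiple of $\theta$ plus a bounded multiple of a uniform unit vector $\omega\in\theta^\perp$. Its contribution to $\mathcal L$ is at most $C(\|\theta\|_\infty+\|\omega\|_3^3)$.

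If $\|\theta\|_\infty\to0$, then (D.6) and Hölder's inequality give $\widetilde{\mathbb E}e^{C_0\lambda^2p\mathcal L}=e^{o(p)}$, once the constant $\lambda$ is small enough. So (D.7) holds without rotation, and the rest of the proof is unchanged. ∎
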